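# Algorithmic Separation between Neural Networks of Any Two Consecutive Depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Wang and Lee recently showed that networks of logarithmic depth can learn functions that no smooth, spectrally bounded network of constant depth can approximate. We prove that one extra layer is enough, at every depth.

For each $L\ge2$ we give an explicit class of polynomials of degree $L+1$ in $d$ Gaussian variables. A depth-$L$ network with multiplicative layers, trained end to end by proximal SGD, learns the class from $\tilde O(d)$ samples. The result compiles into a depth-$L$ ReLU network of width $O(d)$ whose spectral norms are all $O(1)$. Every ReLU network of depth $L-1$, of any width, has constant error unless the product of its spectral norms exceeds $d^{1/(6L)}$. More generally, the smallest sufficient product at depth $\ell<L$ is $d^{\Theta(1/\ell)}$. For smooth activations, the hierarchy also holds on the hypercube.

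## 1 Introduction

Does each additional layer enlarge what a neural network can learn? Classical depth separations [ES16, Tel16, Dan17] compare what networks can represent. An *algorithmic* separation also requires that gradient-based training find the deeper network. Such results were first obtained for one hidden layer against two [SL22, RZG23].

Ren, Wang and Lee [RWL26] reached larger depths by bounding the spectral norms of the weights. They showed that smooth constant-depth networks of this kind are close to low-degree polynomials on the hypercube, while layerwise training at logarithmic depth learns certain functions of high degree.

Their theorem does not compare two constant depths. It also does not isolate depth from norm. Logarithmically many layers of constant norm have a polynomial product of norms, and with a polynomial product, one hidden layer already represents their targets.

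We separate depth $L$ from depth $L-1$ for every $L\ge 2$, and we give the shallower network polynomially more norm and unlimited width. Throughout, depth is the number of hidden layers. Our targets are sums of staircases $x_0+x_0x_1+\dots+x_0\cdots x_L$ that merge along a tree.

**Definition 1.1 (Tree staircase).** Let $L,n\ge2$. Take a complete $n$-ary tree with $L$ levels and attach one new leaf below each bottom vertex. Let $\mathcal T_l$ be the set of vertices at height $l$, so that
$$|\mathcal T_0|=n^{L-1},\qquad |\mathcal T_l|=n^{L-l}\quad(1\le l\le L).$$
The number $d$ of vertices lies between $2n^{L-1}$ and $3n^{L-1}$. Identify the vertices with $[d]$ by an arbitrary bijection, unknown to the learner. For a leaf $v$, let $v=v_0,v_1,\dots,v_L$ be its path to the root. The associated *tree staircase* is
$$f_*=\frac1{\sqrt{L+1}}\sum_{l=0}^LP_l,\qquad P_l(x)=n^{-(L-1)/2}\sum_{v\in\mathcal T_0}x_{v_0}x_{v_1}\cdots x_{v_l}.$$

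The $P_l$ are orthonormal under both $\mathcal N(0,I_d)$ and $\mathrm{Unif}(\{\pm1\}^d)$. On the hypercube, $f_*$ is a hierarchical staircase function of local degree $2$ in the sense of [RWL26].

**Theorem 1.2 (Informal version of Theorem 4.2).** Fix $L\ge2$ and an accuracy $\varepsilon$, and let the inputs be standard Gaussian.

- **(Lower bound at depth $L-1$.)** Every ReLU network of depth less than $L$ whose spectral norms have product at most $d^{1/(6L)}$ has error at least $(L+1)^{-1/2}-o(1)$ on every tree staircase.
- **(Upper bound at depth $L$.)** End-to-end proximal SGD on a depth-$L$ network learns every tree staircase to error $\varepsilon$ in $O(1)$ steps with $\tilde O(d)$ samples. The output compiles into a depth-$L$ ReLU network of width $O(d)$ with spectral norms $O(1)$.

### 1.1 Our contributions

**A lower bound that counts layers.** Our targets have constant degree, so approximation by low-degree polynomials cannot give a lower bound. We instead follow the Jacobian through the network and show that each layer can absorb only one level of the tree. The argument allows nonsmooth activations, arbitrary biases and arbitrary width. It also determines the norm needed at every smaller depth, up to a factor of $3$ in the exponent (Corollary 4.3).

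**End-to-end training.** All layers start at zero and are updated simultaneously from one square loss, with an $\ell_1$ penalty. The conclusion of [RWL26] asks for a separation with end-to-end training and weaker assumptions in the lower bound. Theorem 4.2 provides one.

### 1.2 Related work

**Depth separation and lower bounds.** Safran proved a depth hierarchy for computing the maximum [Saf26a] and an exponential $L^2$ hierarchy based on exponentially separated scales [Saf26b]. Krishnan and Mossel [KM26] proved depth lower bounds for binary inputs. These are lower bounds on network size. For polynomially Lipschitz targets, superpolynomial size separations between larger constant depths face barriers from circuit complexity [VRPS21].

Parkinson et al. [POWSS24] separate one hidden layer from two at unlimited width under a norm constraint. Other recent separations, under norm constraints or product distributions, include [Hua26, DSN26, DSP26]. We know of no earlier result that separates all consecutive depths at unlimited width with a polynomial gap in the norms.

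Our proof follows the pattern of the depth hierarchy theorems for Boolean circuits [Hås86, RST15], in which a random restriction removes one layer of both circuit and target. Replacing the factors of a matrix product one at a time resembles the hybrid argument of [BBBV97]. On the hypercube we use the discrete Jacobian and its operator-norm bound from [RWL26, Appendix B.1].

**Hierarchical learning and upper bounds.** Staircases come from [ABBBN21]. Training guarantees for deeper hierarchies include [AL23, DPZK25, Dan26, RDKL26]. Our learner is a variant of the cross network of [WSC+21]. Its guarantee covers a smaller class than the layerwise theorem of [RWL26], and it relies on the symmetry of the tree.

### 1.3 Notation and conventions

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The letter $C$ denotes universal constants, and $O_L(\cdot)$ hides constants depending only on $L$.

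We use hypercontractivity [O'D14, Chapters 9 and 11]: a polynomial $X$ of degree at most $D$ in independent standard Gaussians and uniform signs satisfies
$$\|X\|_{L^q}\le(q-1)^{D/2}\|X\|_{L^2}\qquad(q\ge2).\tag{1}$$

### 1.4 Outline

Sections 2 and 3 state the two bounds and explain their proofs. Section 4 combines them, and Section 5 lists open questions. Full proofs are in the appendices.

## 2 Lower bound against networks of depth less than $L$

### 2.1 Setup and main result

A network of depth $\ell$ is given by $x^{(0)}=x$ and
$$u^{(i)}=W_ix^{(i-1)},\qquad x^{(i)}_\alpha=\phi_{i,\alpha}\big(u^{(i)}_\alpha\big)\quad(1\le i\le\ell),\qquad f(x)=\langle a,x^{(\ell)}\rangle.\tag{2}$$
The widths are finite but arbitrary. Each neuron has its own activation, which absorbs its bias. Set
$$B(f)=\|a\|\prod_{i=1}^\ell\|W_i\|.$$

For $K\ge1$, call an activation *$K$-regular* if it is $1$-Lipschitz and has a right derivative $\phi'$ of total variation at most $K$. The identity, ReLU, leaky ReLU, absolute value, tanh, sigmoid, softplus and GELU$/2$ are all $O(1)$-regular, as are their shifts.

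**Theorem 2.1 (Gaussian inputs).** Let $1\le\ell<L$ and $k=\lfloor(L-1)/\ell\rfloor$. For $x\sim\mathcal N(0,I_d)$, every depth-$\ell$ network with $K$-regular activations satisfies
$$|\mathbb E[fP_L]|\le B(f)\,(CK\log d)^L\,n^{-k/6}.$$

**Theorem 2.2 (Boolean inputs).** Let $\ell<L$ and $C_0\ge2$. Suppose that $\|a\|$, all $\|W_i\|$, and the first three derivatives of all activations are bounded by $C_0$. For $x\sim\mathrm{Unif}(\{\pm1\}^d)$,
$$|\mathbb E[fP_L]|\le C_0^{O_L(1)}n^{-1/4}.$$

Both statements bound the approximation error, since
$$\|f-f_*\|_{L^2}\ge\mathbb E[(f_*-f)P_L]\ge(L+1)^{-1/2}-|\mathbb E[fP_L]|.\tag{3}$$

### 2.2 Proof sketch

Take $k=1$. The polynomial $P_L$ is linear in the leaf variables. Integration by parts therefore turns $\mathbb E[fP_L]$ into the mean derivative of $f$ in a random direction. The sign of this direction at a leaf is the product of the signs of its ancestors. A large mean requires the network to cancel all $L$ of these signs.

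Suppose the Jacobian of the first $i-1$ layers is essentially independent of the signs at height $i$ and above. The signs at height $i$ then spread the direction evenly over a space of dimension $n^{L-i}$. The variables above height $i$ have total variance only $O(n^{L-i-1})$. With bounded spectral norms, they can affect the activation derivatives of layer $i$ on only a small part of that space. The Jacobian of the first $i$ layers is thus essentially independent of the signs above height $i$. After $L-1$ layers, the sign of the root remains uncancelled.

For ReLU, an arbitrarily small perturbation can change the derivative of a neuron. We must therefore show that preactivations rarely lie near a kink, although their distributions are unknown. We maintain a stronger hypothesis: the Jacobian is nearly constant along a random affine subspace that carries a Gaussian measure. This gives anti-concentration at the next layer, which in turn gives the hypothesis on a subspace $n$ times smaller in dimension.

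## 3 Upper bound for networks of depth $L$

### 3.1 Setup and main result

The inputs are standard Gaussian or uniform on the hypercube. The labels are $y=f_*(x)+\zeta$, where $\zeta$ is independent centered Gaussian noise of variance at most $1$.

Put $m=(L+1)n^{L-1}$. The learner is
$$h^{(0)}=w\odot x,\qquad h^{(l)}=x\odot\big(W^{(l)}h^{(l-1)}\big),\qquad f_\theta=m^{-1/2}\sum_{l=0}^L\langle\mathbf 1,h^{(l)}\rangle.\tag{4}$$
Its parameters $\theta$ are $w\in\mathbb R^d$, which we call layer $0$, and all off-diagonal entries of $W^{(1)},\dots,W^{(L)}\in\mathbb R^{d\times d}$. The diagonals are fixed at zero.

Let $b_l=n^{\max(l-2,0)}$ and $\operatorname{soft}_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$.

> **Algorithm 1 (End-to-end proximal SGD).** Start from $\theta=0$ and repeat $T$ times:
>
> 1. Draw $N$ fresh samples, and let $\hat{\mathcal L}$ be the average of $\frac12(f_\theta(x)-y)^2$ over them.
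> 2. Simultaneously for every layer $l$ and every parameter $\theta_e$ in that layer, set
> $$\theta_e\leftarrow\operatorname{soft}_{\eta\lambda}\Big(\theta_e-\eta\,\frac m{b_l}\,\partial_e\hat{\mathcal L}(\theta)\Big).$$

Call $\theta$ *tree-supported* if $w$ is supported on $\mathcal T_0$, and $W^{(l)}_{pv}=0$ unless $v\in\mathcal T_{l-1}$ and $p$ is the parent of $v$. Setting all the permitted entries to $1$ gives $f_\theta=f_*$.

**Theorem 3.1.** Let $\varepsilon,\delta\in(0,1/2)$. There are $\eta,\lambda>0$ and $T\le\varepsilon^{-O_L(1)}$, depending only on $L$ and $\varepsilon$, and a batch size
$$N\le\varepsilon^{-O_L(1)}\,d\log^{2L+2}(d/\delta),$$
such that the following holds for every tree staircase. With probability at least $1-\delta$, Algorithm 1 returns a tree-supported $\theta$ with $\|\theta\|_\infty\le2$ and $\|f_\theta-f_*\|_{L^2}\le\varepsilon$.

### 3.2 Proof sketch

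At a tree-supported point, the population gradient is tree-supported. Soft thresholding removes the sampling error in all other coordinates. On the tree, the step sizes make every leaf-to-root path follow the gradient flow of
$$Q(\omega)=\frac12\sum_{j=0}^L(\omega_0\cdots\omega_j-1)^2.\tag{5}$$
This flow does not depend on $d$, and it converges exponentially fast from $0$ to $\mathbf 1$.

## 4 The depth-hierarchy theorem

The next proposition places the trained model in the class covered by the lower bound. It also shows how norm can substitute for depth.

**Proposition 4.1 (Compilation).** Let $\theta$ be tree-supported with $\|\theta\|_\infty\le2$. Let $1\le\ell\le L$, $k=\lfloor(L-1)/\ell\rfloor$ and $\varepsilon\in(0,1/2)$. Under either input distribution, one can efficiently construct a depth-$\ell$ ReLU network within $L^2$-distance $\varepsilon$ of $f_\theta$, with
$$\text{width}\le\varepsilon^{-O_L(1)}d,\qquad\|W_i\|\le\varepsilon^{-O_L(1)},\qquad\|a\|\le\varepsilon^{-O_L(1)}n^{k/2}.$$
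For $\ell=L$, where $k=0$, cosine and identity activations may be used in place of ReLU.

**Theorem 4.2 (Algorithmic depth hierarchy).** Fix $L\ge2$, $K\ge1$ and $\varepsilon,\delta\in(0,1/2)$, and let $n\to\infty$. The following hold for every tree staircase $f_*$.

**(a)** Under Gaussian inputs, every network of depth less than $L$ with $K$-regular activations and $B(f)\le d^{1/(6L)}$ satisfies
$$\|f-f_*\|_{L^2}\ge(L+1)^{-1/2}-o(1).$$
On the hypercube, the same holds for the networks of Theorem 2.2 with $C_0\le d^{c_L}$, for some $c_L>0$.

**(b)** Under either distribution, with probability at least $1-\delta$, Algorithm 1 followed by compilation yields a depth-$L$ network with error at most $\varepsilon$. Training takes $O(1)$ steps and $\tilde O(d)$ samples. The network has width $O(d)$ and spectral norms $O(1)$. It satisfies every hypothesis of (a) except the bound on depth.

*Proof.* Part (a) follows from (3), Theorems 2.1 and 2.2, and $n\ge(d/3)^{1/(L-1)}$. For (b), apply Theorem 3.1 and Proposition 4.1 with accuracy $\varepsilon/2$ and $\ell=L$. Use ReLU for Gaussian inputs, and cosine and identity activations on the hypercube. ∎

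Applying Theorem 2.1 and Proposition 4.1 at each depth gives the tradeoff.

**Corollary 4.3.** Fix $L$ and $0<\varepsilon\le\frac12(L+1)^{-1/2}$. Let $B_\ell$ be the infimum of $B(f)$ over depth-$\ell$ ReLU networks within $\varepsilon$ of $f_*$ under Gaussian inputs. Then $B_L=O(1)$. For $\ell<L$ and $k=\lfloor(L-1)/\ell\rfloor$,
$$n^{k/6-o(1)}\le B_\ell\le O(n^{k/2}).$$
In particular, $d^{1/(12\ell)-o(1)}\le B_\ell\le O(d^{1/(2\ell)})$.

**Remark.** Part (a) also bounds training time. Suppose the initial weights and each update have spectral norm $O(1)$, in the spirit of [YSB23]. After $T$ steps, a network of depth $L-1$ has $B(f)=O((T+1)^L)$. It therefore needs $\Omega(d^{1/(6L^2)})$ steps to reach small error on Gaussian inputs, whatever its width, optimizer and sample size.

## 5 Conclusion

Spectrally bounded networks form a strict hierarchy by depth, and the functions that witness it are learnable by end-to-end training. The gap in norm is polynomial, which by Proposition 4.1 is the most these targets allow.

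Three questions remain open. What is the exact exponent in Corollary 4.3? Does the hierarchy hold for ReLU on the hypercube? Can the ReLU network be trained directly, without passing through the multiplicative parametrization (4)?

## Appendix A. Lower bound proofs

### A.1 Nested random subspaces

Let $x\sim\mathcal N(0,I_d)$, and write $\xi=(x_v)_{v\in\mathcal T_0}$ for its leaf part. For a non-leaf vertex $p$, put $s_p=\operatorname{sign}(x_p)$. Define
$$\mu=\max_{v\in\mathcal T_0}\prod_{l=1}^L|x_{v_l}|,\qquad\gamma_v=\mu^{-1}\prod_{l=1}^L|x_{v_l}|\in(0,1].$$

For $0\le j\le L-1$, let $m_j=|\mathcal T_{j+1}|=n^{L-1-j}$, and define $U_j\in\mathbb R^{\mathcal T_0\times\mathcal T_{j+1}}$ by
$$(U_j)_{vp}=n^{-j/2}\gamma_v\,s_{v_1}\cdots s_{v_j}\,\mathbf 1\{v_{j+1}=p\}.$$
The columns have disjoint supports of size $n^j$, so $\|U_j\|\le1$. The matrix $U_{L-1}$ is a single column, and
$$P_L=\mu\,s_{\rm root}\langle U_{L-1},\xi\rangle.\tag{6}$$

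For $j<r\le L-1$ we have $U_r=U_j\Xi_{j,r}$, where each row of $\Xi_{j,r}$ has exactly one nonzero entry. In row $p\in\mathcal T_{j+1}$, this entry is $n^{-(r-j)/2}s_p$ times the signs of the ancestors of $p$ at heights $j+2,\dots,r$. The signs of these entries are therefore independent and uniform.

Let $\Pi_j$ be the orthogonal projection onto the range of $U_j$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by

- the magnitudes $|x_p|$ of all non-leaf variables,
- the signs $s_p$ at heights $1,\dots,j$, and
- the vector $(I-\Pi_j)\xi$.

The ranges decrease with $j$, so $(\mathcal F_j)$ is a filtration. Given $\mathcal F_j$, the vector $\Pi_j\xi$ is standard Gaussian on the range of $U_j$. The signs above height $j$ remain independent and uniform, and are independent of $\Pi_j\xi$.

Obtain $\bar x_j$ from $x$ by replacing $\xi$ with $(I-\Pi_j)\xi$ and setting all coordinates above height $j$ to zero. This point is $\mathcal F_j$-measurable, and
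$$\mathbb E\|x-\bar x_j\|^2=m_j+\sum_{l>j}|\mathcal T_l|\le3m_j.\tag{7}$$

### A.2 Two lemmas for a single neuron

The first lemma says that a neuron with a nearly constant gradient has a stable activation derivative.

**Lemma A.1.** Let $u$ be a Lipschitz function of $x$, and put $g=U_j^\top\nabla_\xi u$. Let $w\in\mathbb R^{m_j}$ be bounded and $\mathcal F_j$-measurable. For every random variable $\bar u$, every $K$-regular $\phi$ and every $\tau>0$,
$$\mathbb E\big[\|w\|^2(\phi'(u)-\phi'(\bar u))^2\big]\le2K\Big(\mathbb E\|g-w\|^2+2\tau\,\mathbb E\|w\|^2+\tau^{-2}\,\mathbb E(u-\bar u)^2\Big).$$

*Proof.* Fix $b\in\mathbb R$. Let $E=\{|u-b|\le\tau\|w\|\}$, and let $\psi$ be $u-b$ clipped to the interval $[-\tau\|w\|,\tau\|w\|]$.

Condition on $\mathcal F_j$. The vector $U_jw$ is then fixed, has norm at most $\|w\|$, and lies in the space on which $\Pi_j\xi$ is Gaussian. The derivative of $\psi$ along $U_jw$ is $\langle g,w\rangle\mathbf 1_E$ almost surely. Gaussian integration by parts gives
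$$\mathbb E[\langle g,w\rangle\mathbf 1_E\mid\mathcal F_j]=\mathbb E[\psi\,\langle U_jw,\xi\rangle\mid\mathcal F_j]\le\tau\|w\|^2.$$
Since $\|w\|^2\le2\langle g,w\rangle+\|g-w\|^2$, it follows that
$$\mathbb E[\|w\|^2\mathbf 1_E]\le2\tau\,\mathbb E\|w\|^2+\mathbb E\|g-w\|^2.$$

Let $I$ be the closed interval between $u$ and $\bar u$. If $b\in I$, then either $E$ occurs or $|u-\bar u|>\tau\|w\|$. Hence
$$\|w\|^2\mathbf 1\{b\in I\}\le\|w\|^2\mathbf 1_E+\tau^{-2}(u-\bar u)^2.$$
Let $\nu$ be the total variation measure of $\phi'$. It has mass at most $K$, and $(\phi'(u)-\phi'(\bar u))^2\le2\nu(I)$. Take expectations in the last display and integrate over $b$ against $2\nu$. ∎

The second lemma says that passing to a smaller subspace rarely concentrates much more weight on a given neuron.

**Lemma A.2.** Let $w\in\mathbb R^{m_j}$ be bounded and $\mathcal F_j$-measurable. For $r>j$, put $Y=n^{r-j}\|\Xi_{j,r}^\top w\|^2$ and $\Lambda=4\log d$. Then
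$$\mathbb E(Y-\Lambda\|w\|^2)_+\le\frac3d\,\mathbb E\|w\|^2.$$

*Proof.* Condition on $\mathcal F_j$ and normalize $\|w\|=1$. Then $Y$ is a convex combination of squares of Rademacher sums of variance one, with one sum for each column of $\Xi_{j,r}$. The even moments of such sums are at most those of a standard Gaussian. By convexity, $\mathbb Ee^{Y/4}\le\sqrt2$. Now apply $t_+\le4e^{t/4-1}$ with $t=Y-\Lambda$. ∎

### A.3 Proof of Theorem 2.1

**Normalization.** If $B(f)=0$, then $f$ is constant and the claim is trivial. Otherwise put $\beta_i=\|W_1\|\cdots\|W_i\|$. Replace $W_i$ by $W_i/\|W_i\|$, replace $a$ by $a/\|a\|$, and replace $\phi_{i,\alpha}(t)$ by $\phi_{i,\alpha}(\beta_it)/\beta_i$. This preserves $K$-regularity and divides $f$ by $B(f)$. We may thus assume that all the norms equal $1$. Each map $x\mapsto u^{(i)}(x)$ is then $1$-Lipschitz.

**A frozen Jacobian.** Define
$$D_i=\operatorname{diag}\big(\phi'_{i,\alpha}(u^{(i)}_\alpha(x))\big)_\alpha,\qquad\bar D_i=\operatorname{diag}\big(\phi'_{i,\alpha}(u^{(i)}_\alpha(\bar x_{ik}))\big)_\alpha.$$
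The point $\bar x_{ik}$ is defined because $\ell k\le L-1$. Let $J_0=\bar J_0$ be the inclusion of the leaf coordinates into $\mathbb R^d$, and set
$$J_i=D_iW_iJ_{i-1},\qquad\bar J_i=\bar D_iW_i\bar J_{i-1}.$$
Both matrices have norm at most $1$, and $\bar J_i$ is $\mathcal F_{ik}$-measurable.

Almost surely, $J_i$ is the Jacobian of $x^{(i)}$ with respect to $\xi$. Indeed, each activation has only countably many kinks, and the gradient of a Lipschitz function vanishes almost everywhere on each level set.

We will bound
$$\epsilon_i=\max_{ik\le r\le L-1}\frac1{m_r}\,\mathbb E\|(J_i-\bar J_i)U_r\|_F^2,$$
starting from $\epsilon_0=0$.

**Induction step.** Fix $1\le i\le\ell$, and put $j=(i-1)k$ and $\tau=n^{-k/3}$. Let $w_\alpha$ be the rows of $W_i\bar J_{i-1}U_j$, and let $g_\alpha$ be the rows of $W_iJ_{i-1}U_j$. Then $w_\alpha$ is $\mathcal F_j$-measurable and $g_\alpha=U_j^\top\nabla_\xi u^{(i)}_\alpha$. Moreover,
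$$\sum_\alpha\|w_\alpha\|^2\le m_j,\qquad\sum_\alpha\mathbb E\|g_\alpha-w_\alpha\|^2\le m_j\epsilon_{i-1}.$$
By (7) and the Lipschitz property,
$$\mathbb E\|u^{(i)}(x)-u^{(i)}(\bar x_{ik})\|^2\le3m_{ik}=3\tau^3m_j.$$
Write $\rho_\alpha=(D_i-\bar D_i)_{\alpha\alpha}^2\le4$. Summing Lemma A.1 over the neurons gives
$$\sum_\alpha\mathbb E\big[\rho_\alpha\|w_\alpha\|^2\big]\le2Km_j(\epsilon_{i-1}+5\tau).\tag{8}$$

Now let $ik\le r\le L-1$, and put $Y_\alpha=n^{r-j}\|\Xi_{j,r}^\top w_\alpha\|^2$. Since $m_j=n^{r-j}m_r$, Lemma A.2 and (8) give
$$
\begin{aligned}
\frac1{m_r}\mathbb E\|(D_i-\bar D_i)W_i\bar J_{i-1}U_r\|_F^2
&=\frac1{m_j}\sum_\alpha\mathbb E[\rho_\alpha Y_\alpha]\\
&\le\frac1{m_j}\sum_\alpha\mathbb E\big[\Lambda\rho_\alpha\|w_\alpha\|^2+4(Y_\alpha-\Lambda\|w_\alpha\|^2)_+\big]\\
&\le2K\Lambda(\epsilon_{i-1}+5\tau)+12/d.
\end{aligned}
$$
Combine this with $1/d\le\tau$ and the identity
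$$J_i-\bar J_i=D_iW_i(J_{i-1}-\bar J_{i-1})+(D_i-\bar D_i)W_i\bar J_{i-1}.$$
We obtain
$$\epsilon_i\le2\epsilon_{i-1}+4K\Lambda(\epsilon_{i-1}+5\tau)+24\tau.$$
Therefore $\epsilon_\ell\le(CK\log d)^\ell\,n^{-k/3}$.

**The correlation.** By (6) and integration by parts in $\xi$,
$$\mathbb E[fP_L]=\mathbb E\big[\mu\,s_{\rm root}\,a^\top J_\ell U_{L-1}\big].$$
The variable $\mu\,a^\top\bar J_\ell U_{L-1}$ is $\mathcal F_{L-1}$-measurable, and hence independent of $s_{\rm root}$. We may therefore replace $J_\ell$ by $J_\ell-\bar J_\ell$. Since $m_{L-1}=1$, Cauchy–Schwarz gives
$$|\mathbb E[fP_L]|\le\|\mu\|_{L^2}\sqrt{\epsilon_\ell}.$$
Finally, $\mu\le\|x\|_\infty^L$ and $L\le\log_2d$. The standard moment bound for Gaussian maxima gives $\|\mu\|_{L^2}\le(C\log d)^{L/2}$, and the theorem follows. ∎

### A.4 Proof of Theorem 2.2

In this subsection, $\lesssim$ hides factors $C_0^{O_L(1)}$. On the hypercube we have $\mu=\gamma_v=1$. Thus $P_L=\langle V,\xi\rangle$, where $V=x_{\rm root}U_{L-1}$ has entries $\pm m_0^{-1/2}$.

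**The discrete Jacobian.** For a leaf $v$, let $x^{\oplus v}$ be $x$ with coordinate $v$ negated. Let $A_i$ be the matrix with columns
$$\tfrac12x_v\big(x^{(i)}(x)-x^{(i)}(x^{\oplus v})\big),\qquad v\in\mathcal T_0.$$
Then $A_0$ is the inclusion of the leaf coordinates, and $\mathbb E[fP_L]=\mathbb E[a^\top A_\ell V]$.

Put $u=u^{(i)}(x)$ and $M=W_iA_{i-1}$. We have $A_i=\Psi(u,M)$, where
$$\Psi(u,M)_{\alpha v}=\tfrac12x_v\big(\phi_{i,\alpha}(u_\alpha)-\phi_{i,\alpha}(u_\alpha-2x_vM_{\alpha v})\big).$$
Write $\Psi(u,M)=\operatorname{diag}(\phi'(u))M+R(u,M)$. Taylor's theorem gives the entrywise bounds
$$|\partial_M\Psi|\lesssim1,\qquad|\partial_u\Psi|+|\partial_MR|\lesssim|M|,\qquad|R|+|\partial_uR|\lesssim M^2.\tag{9}$$

Let $\bar u$ be the value of $u^{(i)}$ when all inputs above height $i$ are set to zero. The difference $\Delta=u-\bar u$ satisfies $\|\Delta\|\lesssim\sqrt{m_i}$. Define recursively
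$$\bar A_0=A_0,\qquad\bar M=W_i\bar A_{i-1},\qquad\bar A_i=\Psi(\bar u,\bar M).$$
Then $\bar A_i$ depends only on the inputs at heights at most $i$.

**Pointwise bounds.** All row and column sums of $M\odot M$ are at most $\|M\|^2$. By (9) and the Schur test, $\|\Psi(u,M)\|\lesssim\|M\|+\|M\|^2$. Induction gives $\|A_i\|,\|\bar A_i\|\lesssim1$. In particular, all rows of $M$ and $\bar M$ have norm $\lesssim1$.

Using (9) again,
$$\|A_i-\bar A_i\|_F\lesssim\|M-\bar M\|_F+\|\Delta\|.$$
By induction, $\|M-\bar M\|_F\lesssim\sqrt{m_1}$ at every layer.

**The error in direction $V$.** Decompose $(A_i-\bar A_i)V$ as
$$\operatorname{diag}(\phi'(u))(M-\bar M)V\;+\;\big(R(u,M)-R(\bar u,\bar M)\big)V\;+\;\big(\phi'(u)-\phi'(\bar u)\big)\odot\bar MV.$$

The first term has norm $\lesssim\|(A_{i-1}-\bar A_{i-1})V\|$.

By (9), Cauchy–Schwarz and the row bounds, coordinate $\alpha$ of the second term has absolute value
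$$\lesssim m_0^{-1/2}\big(|\Delta_\alpha|+\|M_\alpha-\bar M_\alpha\|\big),$$
where the subscript $\alpha$ denotes a row. This term therefore has norm $\lesssim\sqrt{m_1/m_0}=n^{-1/2}$.

For the third term, write $V=m_{i-1}^{-1/2}U_{i-1}\sigma$. Here $\sigma$ is a uniform sign vector, independent of the inputs below height $i$. Let $w_\alpha$ be the rows of $\bar MU_{i-1}$. They are independent of $\sigma$, and they satisfy $\|w_\alpha\|\lesssim1$ and $\sum_\alpha\|w_\alpha\|^2\lesssim m_{i-1}$. Hence
$$\mathbb E\sum_\alpha(\bar MV)_\alpha^4\le3m_{i-1}^{-2}\,\mathbb E\sum_\alpha\|w_\alpha\|^4\lesssim1/m_{i-1}.$$
Since $\phi'$ is bounded and Lipschitz, $(\phi'(u_\alpha)-\phi'(\bar u_\alpha))^2\lesssim|\Delta_\alpha|$. By Cauchy–Schwarz, the expected squared norm of the third term is $\lesssim\sqrt{m_i/m_{i-1}}=n^{-1/2}$.

Induction now yields $\mathbb E\|(A_\ell-\bar A_\ell)V\|\lesssim n^{-1/4}$. Since $\ell<L$, the matrix $\bar A_\ell$ does not depend on $x_{\rm root}$, so $\mathbb E[a^\top\bar A_\ell V]=0$. This proves the theorem. ∎

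## Appendix B. Upper bound proofs

Let $\mathcal L(\theta)=\frac12\|f_\theta-f_*\|_{L^2}^2$. For tree-supported $\theta$ and a leaf $v$, list the weights on its path to the root as
$$\theta[v]=\big(w_v,W^{(1)}_{v_1v_0},\dots,W^{(L)}_{v_Lv_{L-1}}\big).$$

**Lemma B.1.** Suppose $\theta$ is tree-supported. Then $\nabla\mathcal L(\theta)$ is tree-supported. For a tree parameter $e$ in layer $l$, the quantity $(m/b_l)\,\partial_e\mathcal L(\theta)$ is the average of $\partial_lQ(\theta[v])$ over the $b_l$ leaves whose paths use $e$.

*Proof.* Call a set of the form $\{v_0,\dots,v_j\}$ a *stem*. The residual $f_\theta-f_*$ is a linear combination of the multilinear monomials indexed by stems. A monomial is orthogonal to it unless the variables with odd exponent form a stem.

For $p\ne v$, the chain rule gives
$$\frac{\partial f_\theta}{\partial W^{(l)}_{pv}}=m^{-1/2}\,\beta\,x_p\,h^{(l-1)}_v.\tag{10}$$
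Here $\beta=1$ if $p\notin\mathcal T_l$. Otherwise, $\beta$ is a multilinear polynomial in the variables at proper ancestors of $p$. The factor $h_v^{(l-1)}$ vanishes unless $v\in\mathcal T_{l-1}$. In that case, it is a combination of the monomials of the $b_l$ stems ending at $v$. Fix one such stem $S$.

- If $p\in S$, the odd variables form $S\setminus\{p\}$. This set contains $v$ but omits a lower vertex, so it is not a stem.
- If $p\notin S$ and $p\notin\mathcal T_l$, they form a set of $l+1$ vertices with none at height $l$. This is not a stem.
- If $p\in\mathcal T_l$, they include both $p$ and $v$. They can form a stem only if $p$ is the parent of $v$.

For $p\notin\mathcal T_0$, we have $\partial f_\theta/\partial w_p=m^{-1/2}x_p$, and $\{p\}$ is not a stem. This proves the first claim.

On tree-supported parameters, orthonormality gives $\mathcal L(\theta)=m^{-1}\sum_{v\in\mathcal T_0}Q(\theta[v])$. Differentiating proves the second claim. ∎

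**Lemma B.2.** The solution of $\dot\omega=-\nabla Q(\omega)$ with $\omega(0)=0$ is bounded and converges exponentially fast to $\mathbf 1$.

*Proof.* Write $\pi_j=\omega_0\cdots\omega_j$. If $\omega\ge0$ and $\omega_l=0$, then
$$-\partial_lQ(\omega)=\sum_{j\ge l}\ \prod_{i\le j,\,i\ne l}\omega_i\ge0.\tag{11}$$
The nonnegative orthant is therefore forward invariant.

On this orthant, the function $\Phi(\omega)=\sum_l\int_0^{\omega_l}t\log t\,dt$ is continuously differentiable and has bounded sublevel sets. We have
$$\omega_l\,\partial_lQ=\sum_{j\ge l}\pi_j(\pi_j-1),\tag{12}$$
and so
$$\langle\nabla\Phi,\nabla Q\rangle=\sum_j\pi_j(\pi_j-1)\log\pi_j\ge0.$$
This inequality extends to the boundary by continuity. Thus $\Phi$ is nonincreasing along the flow, and the trajectory is bounded.

The limit points of a bounded gradient trajectory are critical points. Consider a nonnegative critical point. If it had a zero coordinate, (11) would be strictly positive at the first such coordinate. All its coordinates are therefore positive, and (12) forces every $\pi_j$ to equal $1$. Hence $\omega(t)\to\mathbf 1$.

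Finally, $\nabla^2Q(\mathbf 1)=H^\top H$, where $H$ is the lower triangular all-ones matrix. This Hessian is positive definite, so the convergence is exponential. ∎

**Proof of Theorem 3.1.** Put $\varepsilon'=\varepsilon/(4L+4)$. By Lemma B.2, there is an integer $t_*=O_L(\log(1/\varepsilon))$ with $\|\omega(t_*)-\mathbf 1\|_\infty\le\varepsilon'$. Take $\lambda=\eta$ and $T=t_*/\eta$, where the integer $1/\eta$ is chosen below.

Let $\theta_t$ be the iterate after $t$ steps, and define
$$e_t=\max_{v\in\mathcal T_0}\|\theta_t[v]-\omega(t\eta)\|_\infty.$$
Suppose inductively that $\theta_t$ is tree-supported and $e_t\le1$. Then $\|\theta_t\|_\infty=O_L(1)$.

*Sampling error.* For one sample, the scaled gradient $(m/b_l)(f_\theta-y)\,\partial_ef_\theta$ is a polynomial of degree at most $2L+2$ in $(x,\zeta)$. By (10), Hölder's inequality and (1), its $L^2$ norm is
$$O_L\Big(\frac m{b_l}\cdot m^{-1/2}\sqrt{b_l}\Big)=O_L(\sqrt d).$$
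The same bound holds in layer $0$. The centered batch average is thus a polynomial of degree at most $2L+2$ with $L^2$ norm $O_L(\sqrt{d/N})$.

Apply (1) and Markov's inequality with $q=\log((L+1)d^2T/\delta)$. A batch of size $N=O_L(d\lambda^{-2}q^{2L+2})$ makes every scaled gradient coordinate accurate to within $\lambda$, except with probability $\delta/T$. By a union bound, we may assume this at every step.

*One step.* Off the tree, the population gradient vanishes by Lemma B.1. The value before thresholding is then at most $\eta\lambda$ in absolute value, so $\theta_{t+1}$ is tree-supported.

On the tree, sampling and thresholding each change the update by at most $\eta\lambda$. The map $\nabla Q$ is $O_L(1)$-Lipschitz near the trajectory, and an Euler step has error $O_L(\eta^2)$. Lemma B.1 therefore gives
$$e_{t+1}\le(1+O_L(\eta))\,e_t+O_L(\eta^2).$$

*Choice of $\eta$.* Since $e_0=0$, we get $e_t\le\eta\,\varepsilon^{-O_L(1)}$ for all $t\le T$. Choose $1/\eta=\varepsilon^{-O_L(1)}$ so that this is at most $\varepsilon'$. This closes the induction.

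Every tree weight of $\theta_T$ is within $2\varepsilon'$ of $1$. Hence $\|\theta_T\|_\infty\le2$, and
$$\|f_{\theta_T}-f_*\|_{L^2}\le(1+2\varepsilon')^{L+1}-1\le\varepsilon.\qquad∎$$

## Appendix C. Compiling the learner network

We prove Proposition 4.1.

**Multiplication gadgets.** For $2\le r\le L+1$, the polarization identity reads
$$z_1\cdots z_r=\frac1{2^rr!}\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,\langle\sigma,z\rangle^r.$$
Given $\kappa\in(0,1/2)$, let $g$ be a piecewise linear interpolant of $t^r$ on $[-1/\kappa,1/\kappa]$, extended by constants. With $\kappa^{-O_L(1)}$ knots, we can ensure that
$$|g(t)-t^r|\le\kappa(1+|t|^{r+1})\qquad(t\in\mathbb R).\tag{13}$$

Replace the power by $g$ in the identity, and call the result $G$. This is a ReLU network with one hidden layer, and it is odd in each argument. Its size, weights and Lipschitz constant are at most $\kappa^{-O_L(1)}$. If its arguments have moments $O_L(1)$ of order $2r+2$, then $G$ approximates their product to $L^2$-error $O_L(\kappa)$.

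**Normalized signals.** For a leaf $v$, put $t_v=w_vx_v$. For $p\in\mathcal T_l$ with $l\ge1$ and set of children $\operatorname{ch}(p)$, put
$$z_p=|\operatorname{ch}(p)|^{-1/2}\sum_{v\in\operatorname{ch}(p)}W^{(l)}_{pv}t_v,\qquad t_p=x_pz_p.$$
Then
$$f_\theta=(L+1)^{-1/2}\sum_{l=0}^L|\mathcal T_l|^{-1/2}\sum_{p\in\mathcal T_l}t_p.\tag{14}$$
By orthogonality and (1), every $z_p$ has the moments required above.

**The layers.** Each hidden layer handles up to $k+1$ consecutive heights. This suffices because $\ell(k+1)\ge L$. Any layers left over just copy their input.

Suppose that approximations $\tilde z_p$, for $p\in\mathcal T_l$, are available as linear functions of the previous layer. For $l=1$, the exact values are linear in $x$. For each such $p$ and each $0\le j\le\min(k,L-l)$, apply a gadget to $\tilde z_p$, $x_p$ and the variables at the next $j$ ancestors of $p$.

For a vertex $p'$ at height $l+j$, the value $t_{p'}$ is $n^{-j/2}$ times a weighted sum of the $n^j$ corresponding exact products, with weights at most $2^L$ in absolute value. Approximations to these values, and to the signals $z$ at height $l+k+1$, are therefore linear in the gadget outputs.

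Each layer also carries the raw input and the running sum in (14), using $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$.

**The error.** The error of the gadget at $p$ changes sign when all leaves below $p$ are negated, and it involves no other leaves. The errors at distinct vertices of one height are therefore orthogonal. Forming the normalized sums above increases their $L^2$ size by a factor of only $O_L(1)$.

Let $E_i$ be the largest $L^2$-error of a signal or running sum after layer $i$, and let that layer use gadgets with parameter $\kappa_i$. Then
$$E_0=0,\qquad E_i\le O_L(\kappa_i)+\kappa_i^{-O_L(1)}E_{i-1}.$$
Choose $\kappa_\ell,\dots,\kappa_1$ in that order. This gives $E_\ell\le\varepsilon$ with every $\kappa_i\ge\varepsilon^{O_L(1)}$. The width is at most $\varepsilon^{-O_L(1)}d$.

**The norms.** Normalized sums over disjoint blocks have spectral norm $O_L(1)$. Each signal feeds $O_L(1)$ gadgets, while each raw variable feeds $O_L(n^k)$ gadgets.

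Multiply all gadget arguments, all gadget biases and the running sum by $n^{-k/2}$, leaving the carried raw input unscaled. By the homogeneity of ReLU, every gadget output is scaled by the same factor, which is the scale the next layer needs. The map that distributes the scaled raw variables to the gadgets now has norm $O_L(1)$. Every hidden weight matrix thus has norm at most $\varepsilon^{-O_L(1)}$. The output vector undoes the scaling, at a cost of $n^{k/2}$.

**Smooth activations.** If $\ell=L$, then $k=0$, no scaling is needed, and all gadgets have $r=2$. The function $g(t)=2\kappa^{-2}(1-\cos\kappa t)$ also satisfies (13). The same construction therefore works with cosine neurons in the gadgets and identity neurons for the carried values. ∎
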